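\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\subset}{\subseteq}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\s{\mathbb{S}}
\def\G{\mathcal{G}}
\def\N{\mathcal{N}}

\title{Small congruent tiles on spheres and rotational frames in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A directional frame generated by one angular window requires a partition of unity on the sphere into congruent functions of small support. Beyond the circle, no finite group can produce such a partition. We prove that smooth ones nevertheless exist on every sphere, with arbitrarily small support, and we obtain \emph{rotational uniform covering frames} in every dimension. Our main result is that the window can even be an indicator function: every sphere of dimension at least five is tiled by finitely many congruent Borel sets of arbitrarily small diameter. In these dimensions, this answers the measurable form of a problem of Ruziewicz from the Scottish Book.
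\end{abstract}

{\bf 2020 Math subject classification:} 52C22, 42C15, 28A05, 03E15

\section{Introduction}

Directional representations split the frequency domain into thin wedges. When the wedges at a given scale are congruent, a single filter generates all of them, and the symmetries of the construction pass to the features that it computes. In the plane this is easy to arrange, because the circle is tiled by short arcs and has arbitrarily large cyclic symmetry groups.

Czaja and Li \cite{CL17} used this principle to build rotationally invariant time-frequency scattering transforms. Their frames rest on smooth functions $\beta$ on $\s^{d-1}$, supported in smaller and smaller caps, such that $\sum_{g}|\beta(g^{-1}\omega)|^2=1$ for a finite group of rotations $g$. This is \cite[Proposition 3.1(b)]{CL17}, and it is correct for $d=2$. For $d\geq3$ the groups defined there are infinite at all fine scales, and no other finite group can replace them, see Remark \ref{rem no}. The question underneath is whether finitely many congruent copies of one small window can add up to a constant at all. For indicator functions this is an old question. In Problem 60 of the Scottish Book \cite{Scottish}, Ruziewicz asked whether the two-dimensional sphere is a union of finitely many non-overlapping congruent regions of arbitrarily small diameter.

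The purpose of this paper is to construct such windows and tiles. We collect the known results that we need in Section \ref{section background}. In Section \ref{section switch}, we build a finite set of isometries out of clusters with different symmetries. Suitable changes of the window are then seen by only two clusters, and this lets us transport errors across the sphere.

In Section \ref{section frames}, we prove Theorem \ref{thm smooth}: for all $d\geq 3$ and $\epsilon>0$, there is a smooth partition of unity on $\s^{d-1}$ into finitely many congruent functions supported in caps of radius $\epsilon$. This yields rotational uniform covering frames in every dimension.

In Section \ref{section tiles}, we round these partitions to tilings. Our main result, Theorem \ref{thm tile}, shows that for all $d\geq 6$ and $\epsilon>0$, finitely many isometric copies of one Borel set of diameter less than $\epsilon$ partition $\s^{d-1}$ up to a null set. We do not know of a published example of such tilings on any sphere of dimension at least two. Our isometries include reflections, we make no claim about the connectedness or the boundary of the tile, and we do not settle the original question on $\s^2$. Section \ref{section relation} discusses related work.

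\section{Background}
\label{section background}

Let $d\geq3$, let $\s=\s^{d-1}$, and let $\sigma$ be its normalized surface measure. An isometry $g\in O(d)$ acts on functions by $gf=f\circ g^{-1}$. For a finite list $X$ of isometries, let $Xf=\sum_{x\in X}xf$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the integer $n$ introduced below.

\begin{definition}[\cite{CL16}]
A \emph{uniform covering frame} is a countable family $\{f_0\}\cup\{f_p\}$ in $L^1(\R^d)\cap L^2(\R^d)$ with the following properties. The function $f_0$ is $C^1$, $\hat{f_0}$ has compact support, and $|\hat{f_0}(0)|=1$. The supports of the $\hat{f_p}$ are compact, connected and of uniformly bounded diameter. Finally, $|\hat{f_0}|^2+\sum_p|\hat{f_p}|^2=1$.
\end{definition}

\begin{theorem}
\label{thm known}
The following results are known.
\begin{enumerate}[(a)]
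\item \underline{Designs} \cite{BRV}. For each $t\geq1$ there is a set of at most $C_dt^{d-1}$ points of $\s$ on which every polynomial of degree at most $t$ has its correct average.
\item \underline{Spectral gap} \cite{BG}. Suppose $g_1,\dots,g_s\in SU(l)$, $l\geq2$, have algebraic entries and generate a dense subgroup. Then $\|f-Af\|\leq C\sum_i\|f-g_if\|$ in every unitary representation of $SU(l)$, where $A$ is the average over $SU(l)$.
\item \underline{Measurable local lemma} \cite[Theorem 2.20]{Ber}. Attach to the points of a standard Borel probability space independent variables, uniform on a fixed finite set. Consider a Borel family of bad events, each depending on boundedly many variables, having probability at most $p$, and sharing variables with at most $D$ others. If $p(D+1)^8\leq2^{-15}$, then some measurable assignment avoids all of them.
\item \underline{Concentration} (Talagrand's inequality \cite[Section 7.7]{AS}). Let $N$ be a non-negative integer determined by finitely many independent trials. Suppose that changing one trial changes $N$ by at most $C$, that the event $N\geq s$ can always be certified by $Cs$ trials, and that $\mathbb EN\leq Cn$. Then $\mathbb P(|N-\mathbb EN|>n^{2/3})\leq\exp(-cn^{1/3})$ for large $n$.
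\item \underline{Borel matchings} \cite[Proposition 1.1]{EL}. A Borel graph of bounded degree has Borel matchings $M_0,M_1,\dots$ such that $M_j$ has no augmenting path of length at most $2j+1$, and $M_{j+1}$ is obtained from $M_j$ by flipping augmenting paths of length at most $2j+3$.
\end{enumerate}
\end{theorem}

\section{Switches}
\label{section switch}

Fix a small $\epsilon>0$. We use two systems of coordinates, one for the sphere being covered and one for the window.

For the first, write $\R^d=\C^l\oplus B$, where $l=\lfloor(d-1)/2\rfloor$, so that $\dim B$ is $1$ or $2$. Let $R_t=e^{tZ}$ be multiplication by $e^{it}$ on $\C^l$ and the identity on $B$. An \emph{orbit} always means an orbit of this circle group, and \emph{invariant} refers to it unless another group is named. Let $C_n$ be its subgroup of order $n$, and let $P_n$ be the average over $C_n$. Fix a unit vector $p\in B$, let $D$ be the open cap of radius $\epsilon/8$ about $p$, and set $h(\omega)=-\<\omega,p\>$.

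For the second, let $e_1,\dots,e_d$ be an orthonormal basis and $o=e_d$. Let $U_0\subset U_1\subset U$ be the open caps about $o$ of radii $\epsilon/10$, $\epsilon/2$ and $\epsilon$. For $i<d$, let $s_i$ be the reflection that changes the sign of $e_i$. Let $F$ be the group generated by the $s_i$ and the permutations of $e_3,\dots,e_{d-1}$.

Given distinct odd primes $q_1,\dots,q_L$, let $a_m$ be the rotation of the $(e_1,e_2)$-plane by $2\pi/q_m$. Define the finite groups
\[
K=\<F,a_1,\dots,a_L\>,\qquad K_m=\<F,a_i\colon i\neq m\>\quad(1\leq m\leq L),
\]
and set $K_0=\{1\}$ and $K_m=K$ for $m>L$. Note that $a_m\notin K_m$. Given $y_0,\dots,y_M\in O(d)$ with $M\geq L$, our basic list of isometries is
\[
X=y_0K_0\cup y_1K_1\cup\dots\cup y_MK_M .
\]
We always take $y_0o$ within distance $\epsilon/100$ of $p$, so that $y_0U_0\subset D$.

For $a\in F\setminus\{1\}$, let $T(a)=\{y_0,y_0a\}$ and $x_a=y_0$. For $a=a_m$, let $T(a)=\{y_0,y_0a\}\cup y_mK_m\cup y_mK_ma$ and $x_a=y_m$. All other clusters in $X$ are unchanged by right multiplication by $a$. Hence
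\begin{equation}
\label{eq switch}
X(1-a)=\sum_{x\in T(a)}\pm x,
\end{equation}
where the sign is positive for $x\in X$. The right side does not involve $y_{L+1},\dots,y_M$.

\begin{definition}
A \emph{switch} is a pair $(u,a)$ with $u\in U_1$ and $a$ as above. Its \emph{terminals} are the points $xu$ with $x\in T(a)$, its \emph{root} is the terminal $x_au$, and its \emph{body} consists of the points $xu$ with $x\in X\setminus T(a)$.

Let $G_0\subset\s$ be open and invariant, and suppose an open set of switches is declared to be allowed. Let $G_{i+1}$ be the union of $G_i$ and the orbits of the roots of all allowed switches whose other terminals lie in $G_i$. We say $G_0$ is \emph{reachable} if $G_i=\s$ for some $i$. The sets $G_i$ are open, so this is equivalent to $G_\infty:=\bigcup_iG_i=\s$.
\end{definition}

The point of the next result is that the number $L$ can be chosen before the primes.

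\begin{proposition}
\label{prop levels}
There are $L$, $y_1,\dots,y_L$ and $\gamma>0$ with the following property. For each $\omega\notin D$ there are $1\leq m\leq L$ and an interval of length $\gamma$ of angles $t$ for which
\begin{equation}
\label{eq exposed}
u=y_m^{-1}R_t\omega\in U_0\quad\text{and}\quad h(y_mku)<h(\omega)\quad\text{for all }k\in K\setminus\{1\}.
\end{equation}
This persists under small perturbations of $y_1,\dots,y_L$. If $G_\infty\supseteq D$, and for each $\omega\notin D$ one of these switches $(u,a_m)$ is allowed, then $G_0$ is reachable.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of $u$ such that $(u_1,u_2)$ is a positive multiple of $(\cos1,\sin1)$ and $u_3>\dots>u_{d-1}>0$. It is relatively open in the hyperplane orthogonal to $\nu=(-\sin1,\cos1,0,\dots,0)$. The mirrors of $K$ in the $(e_1,e_2)$-plane lie at angles in $\pi\Q$. Together with the rearrangement inequality, this shows that for any choice of primes,
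\begin{equation}
\label{eq rearr}
\<ku,u'\><\<u,u'\>\quad\text{for all }u,u'\in\mathcal C\text{ and }k\in K\setminus\{1\}.
\end{equation}
Fix a unit vector $w\in\mathcal C$ orthogonal to $o$, and let $\lambda(\theta)=o\cos\theta+w\sin\theta$. This lies in $\mathcal C$ for $0<\theta<\pi$.

Let $\nu'\in\C^l$ be a unit vector. Every orbit meets the great subsphere $S$ orthogonal to $\nu'$. Let $\omega\in S\setminus D$ have distance $\alpha<\pi$ from $-p$. Choose $0<\theta<\min(\epsilon/10,\pi-\alpha)$ and $y\in O(d)$ such that
\[
y\nu=\nu',\qquad y\lambda(\theta)=\omega,\qquad y\lambda(\theta+\alpha)=-p .
\]
Then $h(yu)=\<u,\lambda(\theta+\alpha)\>$, and $y^{-1}$ maps a neighborhood of $\omega$ in $S$ into $\mathcal C\cap U_0$. Finitely many such neighborhoods cover $S\setminus D$, and we let $y_1,\dots,y_L$ be the corresponding isometries. Now choose the primes. By \eqref{eq rearr}, each $\omega\notin D$ satisfies \eqref{eq exposed} for some $m$ and $t$. The condition is open and $\s\setminus D$ is compact, which gives $\gamma$ and the stability.

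Finally, suppose $G_\infty\neq\s$, and let $\omega$ minimize $h$ on the compact set $\s\setminus G_\infty$. Consider an allowed switch $(u,a_m)$ satisfying \eqref{eq exposed}. Its root is $R_t\omega$, and every other terminal lies in $D$ or has a smaller value of $h$. Thus $\omega\in G_\infty$, a contradiction.
\end{proof}

From here onwards, $y_1,\dots,y_L$ are as in Proposition \ref{prop levels}. A \emph{correction} is a finite sum of functions $(1-a)\psi_a$, where $(u,a)$ is a switch for $u\in U_1$ and $\psi_a$ is supported in $U_1$. If $\psi$ is a correction, then $X\psi$ has mean zero and does not depend on $y_{L+1},\dots,y_M$.

\begin{proposition}
\label{prop move}
Suppose $G_0$ is reachable. There are an integer $n_1$ and linear maps $f\mapsto\psi$ and $f\mapsto f'$, continuous on both $L^\infty(\s)$ and $C^\infty(\s)$, such that $\psi$ is a correction, $f'$ is supported in a fixed compact subset of $G_0$, and
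\[
P_nX\psi=P_n(f-f')\quad\text{whenever }n_1\mid n .
\]
\end{proposition}

\begin{proof}
It suffices to move a function supported in a compact subset of $G_{i+1}$ to a compact subset of $G_i$. Use a smooth partition of unity to split it into a piece supported in $G_i$ and finitely many small pieces $f_j$. For each $j$, there are $a$ and $t\in2\pi\Q$ such that $x_a^{-1}R_tf_j$ is supported in $U_1$ and $xx_a^{-1}R_tf_j$ is supported in $G_i$ for all other $x\in T(a)$. Let $\psi_j=(1-a)x_a^{-1}R_tf_j$. By \eqref{eq switch}, $X\psi_j$ equals $R_tf_j$ plus a function supported in $G_i$. Also $P_nR_t=P_n$ when $R_t\in C_n$.
\end{proof}

The remaining isometries are used to make the initial error small. Fix a smooth function $\beta_0$ of the distance to $o$, which is positive on $U$ and zero elsewhere. Let $\phi_0=\beta_0^2$, normalized so that $\int\phi_0\,d\sigma=1$.

\begin{proposition}
\label{prop bulk}
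Given $y_0,\dots,y_L$ and $s\geq0$, we can choose $M$ and $y_{L+1},\dots,y_M$ so that the mean zero function $X\phi_0-|X|$ is arbitrarily small in $C^s(\s)$.
\end{proposition}

\begin{proof}
Let $z_m=y_mo$ and $\mu=\sum_{m\leq L}|K_m||K|^{-1}\delta_{z_m}$. Then $X\phi_0$ is $|K|$ times the convolution of $\phi_0$ with the measure $\mu+\sum_{m>L}\delta_{z_m}$. It suffices to make this measure close to its mass times $\sigma$, uniformly on a given bounded set of test functions $f\in C^\infty(\s)$.

Choose a smooth density $\mu'$ with the same mass as $\mu$ and close to $\mu$ on these test functions. Choose a smooth vector field $\xi$ with $\operatorname{div}\xi=\mu'-\mu(\s)$. Take a design of degree $t$ with $N$ points from Theorem \ref{thm known}(a), and move each of its points $z$ to $\exp_z(\xi(z)/N)$. These are the $z_m$ with $m>L$. Smooth functions are approximated by polynomials faster than any power of $t$, so Taylor's formula gives, as $t\to\infty$,
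\[
\sum_{m>L}f(z_m)=N\int f\,d\sigma+\int\<\xi,\nabla f\>\,d\sigma+o(1)
=(N+\mu(\s))\int f\,d\sigma-\int f\mu'\,d\sigma+o(1).
\]
Adding $\int f\,d\mu$ completes the proof.
\end{proof}

\section{Rotational uniform covering frames}
\label{section frames}

Proposition \ref{prop move} carries any error into $D$. The next result removes it there.

\begin{proposition}
\label{prop sink}
For a suitable $y_0$, there is a continuous linear map $f\mapsto\psi$, from smooth mean zero functions supported in $\overline D$ to smooth corrections, such that $P_nX\psi=P_nf$ whenever $3\mid n$.
\end{proposition}

\begin{proof}
Let $R=R_{2\pi/3}$. Choose $y^*\in O(d)$ with $y^*o=p$ such that $y^*e_i$ is not parallel to $Ry^*e_j$ for any $i,j<d$. For $y_0$ near $y^*$, let $\tau_i=y_0s_iy_0^{-1}$ and $g_{ij}=\tau_iR\tau_jR^{-1}$. Then $g_{ij}$ is a rotation of the plane spanned by $y_0e_i$ and $Ry_0e_j$, through twice the angle between them. The inner products $\<y_0e_i,Ry_0e_j\>$ are non-constant analytic functions of $y_0$. Hence, for almost every $y_0$ near $y^*$, all these rotation angles $\theta$ satisfy $|1-e^{ik\theta}|\geq c/k^2$ for $k\neq0$, and $Ry_0o\neq\pm y_0o$. Fix such a $y_0$ so close to $y^*$ that the $\tau_i$, and all rotations of these planes, move $p$ by less than $\epsilon/100$.

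Let $V_{ij}$ be the Killing field that rotates the plane of $g_{ij}$. The vectors $y_0e_i$ and the vectors $Ry_0e_j$ span two different hyperplanes, so the $V_{ij}$ span $\mathfrak{so}(d)$. By the Poincar\'e lemma, $f$ is the divergence of a smooth field supported within $\epsilon/4$ of $p$. Expanding this field in the $V_{ij}$ gives $f=\sum V_{ij}f_{ij}$ with $f_{ij}$ supported in the same cap.

The function $V_{ij}f_{ij}$ has mean zero on every integral curve of $V_{ij}$. Dividing its Fourier coefficients along these circles by $1-e^{ik\theta}$, we obtain a smooth $f'_{ij}$, supported on the circles that meet the cap, with $V_{ij}f_{ij}=(1-g_{ij})f_{ij}'$. Since $P_nR=P_n$,
\[
P_n(1-g_{ij})f'_{ij}=P_n\big[(1-\tau_j)R^{-1}f'_{ij}+(1-\tau_i)R\tau_jR^{-1}f'_{ij}\big].
\]
All of these functions are supported in $y_0U_1$, and $1-\tau_i=X(1-s_i)y_0^{-1}$ by \eqref{eq switch}. Each step is linear and continuous on $C^\infty$.
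\end{proof}

\begin{theorem}
\label{thm smooth}
Let $d\geq3$ and $\epsilon>0$. There are $g_1,\dots,g_N\in O(d)$ and a non-negative $\beta\in C^\infty(\s^{d-1})$ with the following properties.
\begin{enumerate}[(a)]
\item \underline{Partition of unity}: $\sum_{i=1}^N\beta(g_i^{-1}\omega)^2=1$ for all $\omega\in\s^{d-1}$.
\item \underline{Localization}: The support of $\beta$ is a cap of radius at most $\epsilon$. A constant multiple of $\beta$ can be taken arbitrarily close in $C^\infty$ to the zonal function $\beta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $y_0$ from Proposition \ref{prop sink} and allow all switches. By Proposition \ref{prop levels}, $D$ is reachable. Combining Propositions \ref{prop move} and \ref{prop sink}, we obtain an integer $n$ and a continuous linear map from smooth mean zero functions $f$ to smooth corrections $\psi$ with $P_nX\psi=P_nf$. This map does not depend on $y_{L+1},\dots,y_M$. Apply it to $f=|X|-X\phi_0$. By Proposition \ref{prop bulk}, $\psi$ can be made arbitrarily small in $C^\infty$.

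Since $\psi$ is supported in $U_1$, where $\phi_0$ is bounded below, $\phi_0+\psi$ is positive on $U$ and has a smooth square root. Moreover $P_nX(\phi_0+\psi)=|X|$. Let the $g_i$ be the products $Rx$ with $R\in C_n$ and $x\in X$, and let $\beta^2=(\phi_0+\psi)/(n|X|)$.
\end{proof}

\begin{theorem}
\label{thm frame}
Let $d\geq3$, let $A>0$, and let $G\subset O(d)$ be any finite group. There is a uniform covering frame $\{f_0\}\cup\{gg_{m,i}f_m\colon m\geq1,\ g\in G,\ 1\leq i\leq N_m\}$, where $f_0$ is radial, $g_{m,i}\in O(d)$, and $\hat{f_m}$ is smooth and supported in a wedge of diameter at most $6A$ inside the annulus $||\xi|-mA|\leq A$.
\end{theorem}

\begin{proof}
Let $\eta$ be smooth and even, with support $[-A,A]$ and $\sum_{m\in\mathbb Z}\eta(x-mA)^2=1$. Let $\beta_m$ and $g_{m,i}$ be given by Theorem \ref{thm smooth} with $\epsilon=1/m$. For $\rho\geq0$ and $\omega\in\s$, set $\hat{f_0}(\rho\omega)=\eta(\rho)$ and $\hat{f_m}(\rho\omega)=|G|^{-1/2}\eta(\rho-mA)\beta_m(\omega)$. The frame identity follows by summing first over $i$ and $g$. The support of $\hat{f_m}$ is connected, with diameter at most $2A+2A(m+1)/m$.
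\end{proof}

The group $G$ acts freely on the indices $(m,g,i)$ and permutes the filters accordingly. This is the structure from which the $G$-invariant scattering transform of \cite[Section 4]{CL17} is built, so that transform is now available in every dimension and for every finite $G$.

\begin{remark}
\label{rem no}
For small $\epsilon$, the $g_i$ in Theorem \ref{thm smooth} cannot form a group. By Jordan's theorem, a finite subgroup of $O(d)$ has an abelian subgroup of bounded index. The images of a point therefore lie on boundedly many round tori of dimension at most $d/2<d-1$, and are not $\epsilon$-dense.

The window cannot be exactly zonal either. If $z_1,\dots,z_N$ are the centers and $\mathcal P_k$ is the normalized Gegenbauer polynomial, then $\sum_{i,j}\mathcal P_k(\<z_i,z_j\>)$ has a positive limit as $k\to\infty$ through even integers. The even part of $\beta^2$ would then be a polynomial that vanishes on an open set.
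\end{remark}

\section{Tilings by small congruent sets}
\label{section tiles}

Throughout this section, $d\geq6$. The plan is as follows. A random greedy packing covers most of the sphere. Switches carry what remains to a small set $\Sigma$ near $p$, where a spectral gap lets us finish exactly.

\subsection{An expanding set}

Let $v_1,\dots,v_l$ be the standard basis of $\C^l$, let $j=\lfloor(d-4)/2\rfloor$, and let $H$ be the orthogonal complement in $\R^d$ of the complex span of $v_1,\dots,v_j$. Note that $1\leq j<l$. We write $\omega_B$ and $\omega_H$ for the components of $\omega$ in $B$ and $H$.

Choose $y_0$ so that it maps $(e_{2s+1},e_{2s+2})$ to $(v_s,iv_s)$ for $1\leq s\leq j$. The other basis vectors, which include $e_1,e_2,e_{d-1},e_d$, are mapped to a basis of $H$. Let $F'=y_0Fy_0^{-1}$ and $\tau=y_0s_1s_2y_0^{-1}$. We choose the basis of $H$ generically, so that
\begin{equation}
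\label{eq y0}
\<Zy_0o,y_0e_a\>\neq0\ \text{ for }a=1,2,d-1,\qquad z\mapsto(\tau Z\tau z)_B\text{ maps }\C^l\text{ onto }B.
\end{equation}
These are non-trivial analytic conditions. For the second, when $B$ has orthonormal basis $p,p'$, it holds if $\tau=-1$ on the span of $v_l\cos\theta+p\sin\theta$ and $iv_l\cos\theta+p'\sin\theta$ with $\sin4\theta\neq0$. When $\dim B=1$, it holds whenever $\tau p\notin B$. By skew-symmetry, \eqref{eq y0} implies that $\tau p\notin B$, and that $\tau R_t\tau p\notin B$ for small $t\neq0$.

Let $F_0\subset F'$ be the group of order $4^j$ that multiplies the coordinates $z_1,\dots,z_j$ by powers of $i$. It commutes with $\tau$ and with every $R_t$. Let $F_1$ be the cyclic group of order $4^j\geq l$ generated by a unitary map $k_1$ of $\C^l$ with eigenvalues $1,\zeta,\dots,\zeta^{l-1}$, where $\zeta=e^{2\pi i/4^j}$. We choose its eigenbasis with algebraic coordinates, so that $v_1$ is close to the first eigenvector and is orthogonal to none of them.

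The vectors $v_1,k_1v_1,\dots,k_1^{l-1}v_1$ form a basis, and $1/2<|\<k_1^sv_1,v_1\>|^2<1$ for $0<s<l$. The group $\<F_0,F_1\>$ contains multiplication by $i$ along each of these vectors. On the span of $v_1$ and $k_1^sv_1$, these maps give two quarter turns in $PU(2)=SO(3)$ whose axes are neither equal nor perpendicular. By the classification of closed subgroups, they generate a dense subgroup of $SO(3)$. Hence the closure of $\<F_0,F_1\>$ contains the special unitary group of each of these planes, and so it contains $SU(l)$. The elements of determinant one form a subgroup of finite index, and Theorem \ref{thm known}(b) applies to its generators.

Let $\Lambda=C_nF_1$. It has order $4^jn$, as does $C_nF_0$, and it fixes $p$. Let $P_\Lambda$ be the average over $\Lambda$.

\begin{proposition}
\label{prop shell}
For every small $r>0$ there are an arbitrarily small $t_0\in2\pi\Q$, disjoint open balls $Q_1,Q_2\subset B$, and an open set $O\subset\s$ with the following properties. Let $\rho=\tau R_{t_0}\tau$ and $\Sigma=\{\omega\colon\omega_B\in Q_1\cup Q_2\}$.
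\begin{enumerate}[(a)]
\item The set $\Sigma$ lies within distance $r$ of $p$. Membership in $O$ depends only on $\omega_H$. For each $\omega$, the angles $t$ with $R_t\omega\in O\cup\rho O$ are covered by two arcs of length $r$.
\item The map $\omega\mapsto(\omega_B,(\rho\omega)_B)$ sends $O$ into $Q_1\times Q_2$, and the image of $\sigma|_O$ is at least $c$ times Lebesgue measure on $Q_1\times Q_2$.
\item For a Borel set $E\subset\Sigma$, let $\partial(E)=\sum_{k\in F_0\cup F_1}\sigma(kE\setminus E)$. There is $A\subset Q_1\cup Q_2$ such that $E$ differs from $\{\omega_B\in A\}$ by a set of measure at most $C\partial(E)$, and
\[
\sigma(E)\sigma(\Sigma\setminus E)\leq C\big(\partial(E)+|A\cap Q_1|\,|Q_2\setminus A|+|A\cap Q_2|\,|Q_1\setminus A|\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq y0}, the linear map $\omega\mapsto(\omega_B,(\rho\omega)_B)$ is onto $B\times B$ for small $t_0\neq0$. Since $2\dim B<d$, its restriction to $\s$ is a submersion at a generic point $u$ near $p$. We may assume that $u_B\neq(\rho u)_B$, and that $u$ and $\rho u$ have non-zero $v_l$-coordinates. Let $O'$ be the set where $\omega_H$ is very close to $u_H$. Let $Q_1,Q_2$ be sufficiently small balls about $u_B$ and $(\rho u)_B$, and let $O$ be the part of $O'$ that is mapped into $Q_1\times Q_2$. Since $\rho$ preserves $H$, this gives (a) and (b).

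The group $SU(l)$ is transitive on each sphere $\{\omega_B=b\}$. Let $A$ be the set of $b$ for which $E$ fills more than half of this sphere. The first claim in (c) follows from Theorem \ref{thm known}(b) applied to $1_E$. Let $\alpha_1,\alpha_2$ be the proportions of $Q_1,Q_2$ that lie in $A$, and let $\alpha=\alpha_1+\alpha_2$. The second claim follows from $\alpha_1(1-\alpha_2)+\alpha_2(1-\alpha_1)\geq\alpha(2-\alpha)/2$.
\end{proof}

Let $\G_1$ be the set of all $x'x^{-1}$, where $x,x'$ are distinct members of the list $\bigcup_my_mK$ and are not both in $y_0K$. For generic $y_1,\dots,y_M$ we have
\begin{equation}
\label{eq generic}
gp\notin B\quad\text{for all }g\in\G_1.
\end{equation}
Indeed, each of these analytic conditions is non-trivial, because no $k\in K\setminus\{1\}$ is a scalar. The set $\G_1$ is closed under inverses. An orbit spends an angle $O(r)$ within distance $r$ of a point outside $B$. Therefore \eqref{eq generic} implies that for $g\in\G_1$ and $\omega\in\s$,
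\begin{equation}
\label{eq thin}
\{t\colon gR_t\omega\in\overline\Sigma\}\text{ lies in an arc of length }Cr,
\end{equation}
where $C$ is independent of $r$.

We say a switch $(u,a)$ is \emph{clean} in two cases. The first is that $a\in F$, the map $y_0ay_0^{-1}$ does not normalize $\{R_t\}$, and the body avoids $\overline\Sigma$. The second is that $a=a_m$, and the body and all terminals other than the root avoid $\overline\Sigma$.

\begin{proposition}
\label{prop reach}
The set $\Sigma$ is reachable if all switches are allowed. If \eqref{eq generic} holds and $r$ is sufficiently small, then it is reachable using only clean switches.
\end{proposition}

\begin{proof}
We prove the second statement. The first has the same proof with $D'=D$. By Proposition \ref{prop levels} and \eqref{eq thin}, it suffices to show that $D\subset G_\infty$.

Let $D'$ be $D$ minus the closed caps of radius $r$ about the points $y_0x^{-1}p$, where $x\in X\setminus\{y_0\}$. For small $r$, the set $D'$ is connected, contains $\Sigma$, and meets every orbit in $D$. Let $k\in F'$, and suppose $\omega$ and $\omega'=kR_tk^{-1}\omega$ lie in $D'$, with $\omega'\in G_i$. We claim that $\omega\in G_{i+2}$. This is clear if $k$ normalizes $\{R_t\}$. Otherwise, use the switch with terminals $R_tk^{-1}\omega$ and $\omega'$, and then the switch with terminals $\omega$ and $k^{-1}\omega$. Since $X\setminus\{y_0\}$ is invariant under right multiplication by $F$, their bodies are $\{xy_0^{-1}\omega'\}$ and $\{xy_0^{-1}\omega\}$, so both are clean.

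Thus $G_\infty\cap D'$ is preserved by the flows of the fields $kZk^{-1}$ within $D'$. Under the sign changes $s_1,\dots,s_{d-1}$, the basis elements $e_a\wedge e_b$ of $\mathfrak{so}(d)$ transform by distinct characters. By \eqref{eq y0}, the span of the $F$-conjugates of $y_0^{-1}Zy_0$ contains $e_a\wedge e_d$ for $a=1,2,d-1$. Using permutations, it contains them for all $a<d$. These generate $\mathfrak{so}(d)$, so the Chow--Rashevskii theorem gives $D'\subset G_\infty$.
\end{proof}

\begin{proposition}
\label{prop frac}
There are a list $X$ satisfying \eqref{eq generic}, an integer $n_1$, and a bounded function $\phi\geq0$ that vanishes outside $U$, such that the following hold when $n_1\mid n$. Let $J=|X|$ and $T=P_\Lambda X$. Then $T\phi=J$, and every bounded $\Lambda$-invariant function $f$ equals $T\psi$ for some $\psi$ with $|\psi|\leq C\|f\|_\infty\phi$.
\end{proposition}

\begin{proof}
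Choose $y_1,\dots,y_L$ generically, and apply Proposition \ref{prop shell} with one fixed $r$. Let $n$ be such that $R_{t_0}\in C_n$ and Proposition \ref{prop move} holds for $G_0=\Sigma$. Apply Proposition \ref{prop shell}(b),(c) to the level sets of a real $\Lambda$-invariant function $\chi\in L^1(\Sigma)$, and integrate over the levels. This gives
\[
\inf_{b\in\R}\|\chi-b\|_{L^1(\Sigma)}\leq C\Big(\sum_{k\in F_0}\|\chi-\chi\circ k\|_{L^1(\Sigma)}+\|\chi-\chi\circ\rho\|_{L^1(O)}\Big).
\]
By the Hahn--Banach theorem, every bounded $\Lambda$-invariant function $f'$ on $\Sigma$ with mean zero can be written as
\[
f'=P_\Lambda\Big(\sum_{k\in F_0}(1-k)f_k+(1-\rho)f_\rho\Big),
\]
where $f_k$ and $f_\rho$ are supported in $\Sigma$ and bounded by $C\|f'\|_\infty$. Moreover,
\[
P_n(1-\rho)f_\rho=P_n(1-\tau)(f_\rho+R_{t_0}\tau f_\rho).
\]
Since $F_0$ and $\tau$ lie in $F'$, identity \eqref{eq switch} shows that $f'=T\psi$ for a correction $\psi$.

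Combining this with Proposition \ref{prop move}, for every bounded $f$ with mean zero there is a correction $\psi$ with $T\psi=P_\Lambda f$ and $\|\psi\|_\infty\leq C\|f\|_\infty$. The constant does not depend on $y_{L+1},\dots,y_M$. Call the present integer $n_1$. The same $\psi$ works for all multiples of $n_1$.

By Proposition \ref{prop bulk}, we can choose $y_{L+1},\dots,y_M$, generically, so that the correction $\psi$ for $f=J-X\phi_0$ satisfies $|\psi|\leq\phi_0/2$. Let $\phi=\phi_0+\psi$. Then $T\phi=J$, and $\phi$ is bounded below on $U_1$. For a general $f$, we obtain its mean from a multiple of $\phi$ and the rest from a correction.
\end{proof}

\subsection{Random packings}

We now fix $X$, $J$ and $\phi$. The integer $n$ will be a sufficiently large multiple of $n_1$. All isometries that we use lie in a countable group, and we discard invariant null sets of this group without comment. In particular, it acts freely, and measurable choices may be assumed Borel.

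Let $V=\s/\Lambda$, with the measure $\sigma$. We call its elements $[\omega]$ \emph{vertices}. For $u\in U$, the \emph{block} of $u$ is $\{[xu]\colon x\in X\}$. It has $J$ vertices, by \eqref{eq generic} and the fact that $\Lambda$ fixes $p$. A \emph{packing} is a Borel set $E\subset U$ whose blocks are disjoint. These blocks cover a set of measure $|\Lambda|J\sigma(E)$. If they cover $V$, then the sets $\lambda xE$, with $\lambda\in\Lambda$ and $x\in X$, partition $\s$.

Suppose $g$ does not normalize $\{R_t\}$, which is the case if $gp\notin B$. Then $g$ maps almost every orbit to a circle that is not an orbit, and such a circle meets each orbit at most twice. Hence the map $R\mapsto[gR\omega]$ on $C_n$ is at most $C$-to-one. In particular, a vertex lies in at most $Cn$ blocks, and two vertices lie in at most $C$ common blocks.

Let $\G$ consist of $\G_1$ and those elements of $F'$ that do not normalize $\{R_t\}$.

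\begin{definition}
A set $\Omega\subset V$ is \emph{$\eta$-sparse} if for all $g\in\G$, all $\omega$, and every arc $I$ of $\lceil n^{4/5}\rceil$ consecutive elements of $C_n$, at most $\eta|I|$ elements $R\in I$ satisfy $[gR\omega]\in\Omega$.
\end{definition}

A sparse set has density at most $2\eta$ on longer arcs, and averaging over $\omega$ gives $\sigma(\Omega)\leq\eta$.

We repeatedly make independent random choices and follow a family of counts. Each count will satisfy the hypotheses of Theorem \ref{thm known}(d) and depend on at most $n^C$ choices, and each choice will affect at most $n^C$ counts. By Theorem \ref{thm known}(c), there is then a measurable outcome in which \emph{all} the counts are within $n^{2/3}$ of their means. We call this a \emph{typical} outcome. Probabilities can be rounded to multiples of $n^{-C}$, so that the variables are uniform on a finite set.

\begin{proposition}
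\label{prop sdr}
Suppose each member of a Borel family of \emph{owners} has a list of $N$ \emph{candidates}, where $cn\leq N\leq Cn$ and each candidate is a set of at most $q$ vertices. Assume that each vertex lies in at most $C$ candidates of any one owner, and in at most $\lambda N$ candidates altogether, where $0<\lambda\leq1/(20q)$. For large $n$, we can choose one candidate for each owner so that the chosen sets are disjoint and their union is $3\lambda$-sparse.

Suppose we are also given a Borel family of sets, each consisting of $nN$ candidates of different owners, with each candidate in at most $n^C$ of them. Then at least $n/2$ candidates can be chosen from each set.
\end{proposition}

\begin{proof}
We proceed in rounds. In each round, every unserved owner proposes a random candidate, and is served if it meets no other proposal of this or an earlier round. We follow three kinds of counts: for each vertex, the candidates of unserved owners that contain it; for each owner, its candidates that meet some proposal; and for each arc in the definition of sparseness, the proposed vertices. Changing one proposal changes the fate of at most $2q+1$ owners, and a failure is certified by two proposals. We may therefore take a typical outcome in each round.

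By induction, after $i\leq\lceil\log_2n\rceil$ rounds each vertex lies in at most $2^{-i}\lambda N+O(n^{2/3})$ candidates of unserved owners. Indeed, this bound in the earlier rounds shows that the proportion of any list that meets an earlier proposal is at most $2q\lambda+o(1)$. An owner then fails with probability at most $3q\lambda+o(1)<1/4$, which gives the bound in the next round. Summing over the rounds also shows that the proposed vertices are $(2\lambda+o(1))$-sparse.

After $\lceil\log_2n\rceil$ rounds, let each unserved owner draw $m=\lceil\log^2n\rceil$ candidates. A vertex is drawn with probability $O(mn^{-1/3})$. Except with probability $\exp(-cn^{1/3})$, at least half of a given list avoids the earlier proposals and the draws of all other owners. The owner's own draws all miss this half with probability at most $2^{-m}$. A last application of the local lemma serves every owner and preserves sparseness.

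For the final claim, a given set receives $n$ proposals on average in the first round, and at most $q\lambda n$ of them fail on average. We include both counts among those that we follow.
\end{proof}

From now on, $\Sigma$, $\rho$ and $O$ come from a second application of Proposition \ref{prop shell}, with $r$ small in terms of $X$ and $\phi$, and we assume $R_{t_0}\in C_n$. We also regard $\Sigma$ as a set of vertices.

\begin{proposition}
\label{prop nibble}
There is $\eta>0$, depending only on $X$ and $\phi$, with the following property. Let $r\leq\eta$, let $\Omega$ be $\eta$-sparse, and let $V'=V\setminus(\Omega\cup\Sigma)$. For every $\delta>0$ and all large $n$, there is a packing whose blocks lie in $V'$ and cover all of $V'$ except for a $\delta$-sparse set.
\end{proposition}

\begin{proof}
Let $\chi$ be the indicator function of the set of $u\in U$ whose block lies in $V'$. By sparseness and \eqref{eq thin}, we have $|T((1-\chi)\psi)|\leq C\eta\|\psi\|_\infty$ on $V'$ for every $\psi$ that vanishes outside $U$. Let $\psi_0=\phi$, and use Proposition \ref{prop frac} to solve
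\[
T\psi_{i+1}=1_{V'}T((1-\chi)\psi_i),\qquad|\psi_{i+1}|\leq(C\eta)^{i+1}\phi.
\]
For small $\eta$, the function $\phi'=\chi\sum_i\psi_i$ satisfies $0\leq\phi'\leq2\phi$, and telescoping gives $T\phi'=J$ on $V'$. Retain the block of $u$ with probability $\phi'(u)/(2\|\phi\|_\infty)$. In a typical outcome, every vertex of $V'$ lies in $(1+o(1))N_0$ retained blocks, where $N_0=J|\Lambda|/(2\|\phi\|_\infty)$.

We now run R\"odl's nibble \cite{Rodl} with a small $\theta>0$. Suppose that every remaining vertex lies in $(1+o(1))N_i$ remaining blocks. Mark each of these blocks with probability $\theta/N_i$. Add to the packing the marked blocks that meet no other marked block. Delete all vertices of marked blocks, and all blocks that contain them. Call a deleted vertex \emph{wasted} if it was not covered.

Since two vertices share boundedly many blocks, any $s\leq J$ given vertices all survive with probability $e^{-s\theta}+o(1)$. A vertex is wasted with probability at most $J\theta^2+o(1)$. For each vertex $v$, we count the blocks through $v$ that meet a marked block not containing $v$. For each arc, we count the deleted and the wasted vertices. One mark changes each count by a bounded amount, and each counted item is certified by at most two marks. In a typical outcome, the hypothesis is restored with $N_{i+1}=e^{-(J-1)\theta}N_i$. After a fixed number $i$ of rounds, the uncovered vertices are $(e^{-i\theta}+2J\theta+o(1))$-sparse. Choose $\theta$ and then $i$.
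\end{proof}

\subsection{The exact tiling}

A \emph{token} is an element of $\Sigma/C_nF_0$. Tokens also carry the measure $\sigma$, so the set of tokens and the set of vertices in $\Sigma$ have equal measure.

\begin{proposition}
\label{prop network}
There is $C_0$, independent of $r$, such that the following holds for small $r$ and large $n$. There is a Borel bipartite graph $\N$ between the tokens and the vertices in $\Sigma$, and an integer $\ell$. Both $\ell$ and the maximum degree of $\N$ are bounded independently of $n$.
\begin{enumerate}[(a)]
\item Each token has a set of \emph{private} vertices outside $\Sigma$. These sets are disjoint and their union is $C_0r$-sparse. The private vertices of a token, together with any one of its neighbors, form a disjoint union of one or two blocks.
\item Say a set is \emph{separated} if its points are at distance greater than $4\ell+2$ from each other in $\N$. If we delete from the two sides separated Borel sets of equal measure, then the remaining graph has a Borel matching that covers almost every point.
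\end{enumerate}
\end{proposition}

\begin{proof}
Let $\G_0=\{xy_0^{-1}\colon x\in X\setminus\{y_0\}\}$, which is invariant under right multiplication by $F'$. A token is a union of $n$ sets $F_0u$, which we call its \emph{lifts}. We fix a representative $u$ of each lift.

If $u\notin O\cup\rho O$, then the private vertices of the lift are the $[gu]$ with $g\in\G_0$. Together with $[ku]$, for any $k\in F_0$, they form the block of $y_0^{-1}ku$.

If $u\in O$, then the private vertices are $[\tau u]$ and the $[gu]$ and $[g\rho u]$ with $g\in\G_0$. We call the vertices $[k\rho u]\in\Sigma$, for $k\in F_0$, the \emph{far ends} of the lift. The private vertices together with $[ku]$ form the blocks of $y_0^{-1}ku$ and $y_0^{-1}R_{t_0}\tau u$. Together with $[k\rho u]$, they form the blocks of $y_0^{-1}\tau u$ and $y_0^{-1}k\rho u$. If $u\in\rho O$, we do the same with $-t_0$ and $\rho^{-1}$.

For small $r$ and $t_0$, the private vertices lie outside $\Sigma$, and those of one lift are distinct. The latter holds because $\Lambda$ fixes $p$, while the quotient of any two of the isometries involved moves $p$. This follows from \eqref{eq generic} by continuity in $t_0$, except for the quotient $g\rho^{\pm1}g^{-1}=(g\tau)R_{\pm t_0}(g\tau)^{-1}$, where it follows from $(g\tau)^{-1}p\notin B$.

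Apply Proposition \ref{prop sdr} with the tokens as owners. The candidate attached to a lift consists of its private vertices and far ends. Private vertices lie within distance $r$ of the points $gp$ and $\tau p$, which are outside $B$, and far ends lie in $O\cup\rho O$. Hence each vertex lies in at most $Crn$ candidates, with $C$ independent of $r$. For each $u\in O\cup\rho O$, we also prescribe the set of lifts $F_0\vartheta u$, where $\vartheta$ rotates the coordinate $z_1$ by one of the angles $\pi s/(2n^2)$, $0\leq s<n^2$. They belong to different tokens. We obtain one lift for each token. Join the token to the vertices $[ku]$ and to the far ends of this lift. This graph has bounded degree and satisfies (a).

We next show that $\N$ expands. Let $\mathcal L$ be the union of the chosen lifts. The sets $O$ and $\rho O$ and the functions $\omega_B$ and $(\rho^{\pm1}\omega)_B$ are unchanged by the rotations $\vartheta$. Averaging over $\vartheta$ gives $\sigma(\mathcal L\cap S)\geq\sigma(S)/(2n)$ for every $S\subset O\cup\rho O$ that is defined in terms of them. By Proposition \ref{prop shell}(b), for any $A_1\subset Q_1$ and $A_2\subset Q_2$, the tokens over $A_1$ with far ends over $A_2$ have measure at least $c|A_1||A_2|$. The same holds with $A_1$ and $A_2$ exchanged.

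Let $E$ be a Borel set on either side of $\N$, viewed as a subset of $\Sigma$, and let $\N(E)$ be its neighborhood. It is invariant under one of $F_0,F_1$, and $\N(E)$ contains its saturation under the other. Hence $\partial(E)\leq C\sigma(\N(E)\setminus E)$. By the previous paragraph and the bound on the degree, the two products in Proposition \ref{prop shell}(c) are at most $C\sigma(\N(E)\setminus E)+C\partial(E)$. So there is $\kappa>0$, independent of $n$, such that
\begin{equation}
\label{eq expand}
\sigma(\N(E))\geq(1+\kappa)\sigma(E)\quad\text{if }\sigma(E)\leq\tfrac23\sigma(\Sigma),
\end{equation}
and $\sigma(\N(E))\geq\sigma(E)$ always. Furthermore, a finite non-empty $E$ has at least $|E|+1$ neighbors. Otherwise it would be invariant under the infinite group $\<F_0,F_1\>$, which acts freely.

We prove (b) by adapting the argument of Lyons and Nazarov \cite{LN}. Fix $\ell\geq\max(4,2/\kappa)$, and take the matchings $M_s$ from Theorem \ref{thm known}(e) in the remaining graph. Let $E_0$ be the unmatched points on one side, and let $E_i$ be the points on that side reached from $E_0$ by alternating paths of length at most $2i$. Define $E_i'$ in the same way on the other side. For $i\leq s/2$, the undeleted neighbors of $E_i$ are matched into $E_{i+1}$ and are disjoint from $E_i'$.

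Consider the points reached from a single unmatched point. While there are fewer than $\ell$ of them, they have at most one deleted neighbor, so their number grows at the next step. Consequently, if $\ell\leq i\leq s/2$, then every point of $E_i$ has at least $\ell$ points of $E_i$ within distance $2\ell$. By separation, the deleted neighbors of $E_i$ have measure at most $\sigma(E_i)/\ell$.

It follows that $E_i$ and $E_i'$ cannot both have measure greater than $\frac23\sigma(\Sigma)$. It also follows from \eqref{eq expand} that $\sigma(E_{i+1})\geq(1+\kappa/2)\sigma(E_i)$ as long as $\sigma(E_i)\leq\frac23\sigma(\Sigma)$, and likewise for $E_i'$. Thus $\sigma(E_0)=\sigma(E_0')$ decays exponentially in $s$. The matchings $M_s$ and $M_{s+1}$ differ on a set of measure $O(s\sigma(E_0))$. By the Borel--Cantelli lemma, they converge almost everywhere to the required matching.
\end{proof}

\begin{proposition}
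\label{prop absorb}
Let $r$ be small, let $w$ be small in terms of $r$, and let $n$ be large. Suppose $W$ is $w$-sparse and avoids $\Sigma$ and the private vertices. Then there are a $Cw$-sparse set $\Omega_1$, avoiding $\Sigma$, $W$ and the private vertices, a separated set $\Pi\subset\Sigma$ with $\sigma(\Pi)\leq Cw$, and a number $m_0\geq0$ with the following property. For every Borel $W'\subset W$, some packing covers exactly
\[
\Omega_1\cup(W\setminus W')\cup\Pi',\quad\text{where }\Pi'\subset\Pi\text{ and }\sigma(\Pi')=m_0+\sigma(W').
\]
Here $C$ may depend on $r$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop reach} and compactness, there are $\gamma'>0$ and invariant compact sets $S_0\subset\Sigma$ and $S_1,\dots,S_I=\s$ with the following property. For each $\omega\in S_{i+1}\setminus S_i$, there is an interval of length $\gamma'$ of angles $t$ such that $R_t\omega$ is the root of a clean switch, with a fixed $a$, whose other terminals lie in $S_i$.

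The terminals and the body of a clean switch give distinct vertices. This follows from \eqref{eq generic}, together with the fact that $y_0ay_0^{-1}\notin\Lambda$. For $a=a_m$ that fact holds because $y_0a_my_0^{-1}$, like $\tau$, moves $p$. Each vertex other than the root has the form $[gR_t\omega]$ with $g\in\G$, and at most one of them lies in $\Sigma$.

Call the vertices of $W$ \emph{pending}, and fix a representative of each. We proceed in stages $i=I-1,\dots,0$, keeping the pending points inside $S_{i+1}\setminus\Sigma$. In stage $i$, each pending point outside $S_i$ chooses a switch as above with $R_t\in C_n$, and ceases to be pending. The other terminals of this switch become pending, unless they lie in $\Sigma$, in which case they are added to $\Pi$. At the end, nothing is pending.

The choices are made with Proposition \ref{prop sdr}. A candidate consists of the vertices of the switch other than the root. If one of them lies in $\Sigma$, we add all vertices within distance $4\ell+2$ of it in $\N$. By induction, the union of $W$ and all candidates chosen so far is $Cw$-sparse. We first discard the switches with a vertex, other than the root, that lies in this union or is private. A switch has at most $2J$ vertices, so for small $r$ and $w$ this leaves at least half of each list. Since the pending vertices are $Cw$-sparse and $\G$ is closed under inverses, each vertex lies in at most $Cwn$ candidates. Proposition \ref{prop sdr} therefore applies, and it continues the induction. Let $\Omega_1$ be the set of vertices of the chosen switches that lie outside $W\cup\Sigma$.

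A switch $(u,a)$ has two states, given by the blocks of $u$ and $au$. Both cover the body, and each terminal is covered in exactly one of them. Each vertex of $W$ is the root of a finite tree of switches, in which every terminal in $\Omega_1$ belongs to one switch and is the root of one other. Set the first switch to cover its root exactly when that root is not in $W'$. Then set the later switches so that each shared terminal is covered once. This is a packing with one block for each switch, so the measure that it covers does not depend on $W'$. The formula for $\sigma(\Pi')$ follows.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm tile}
Let $d\geq6$ and $\epsilon>0$. There are a Borel set $E\subset\s^{d-1}$ of diameter less than $\epsilon$ and isometries $g_1,\dots,g_N\in O(d)$ such that almost every point of $\s^{d-1}$ lies in exactly one of the sets $g_1E,\dots,g_NE$.
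\end{theorem}

\begin{proof}
Since the radius of $U$ is arbitrary, it suffices to find a packing that covers $V$. With $X$ and $\phi$ fixed, we choose $r$, then $w_1$, then $w_2$, each sufficiently small in terms of its predecessors, and finally a large $n$. Fix the graph $\N$ from Proposition \ref{prop network}.

\begin{enumerate}
\item \emph{A reserve.} Since $T\phi=J$ and $\phi$ is bounded, each vertex $v$ lies in at least $cn$ blocks. At most $Crn$ of them contain another vertex that is private or lies in $\Sigma$. Two vertices share boundedly many blocks, so among the rest we can select $cn$ that are disjoint apart from $v$.

Put each non-private vertex outside $\Sigma$ into $W_1$ with probability $w_1$, into $W_2$ with probability $w_2$, and otherwise into neither. In a typical outcome, $W_i$ is $2w_i$-sparse, and each vertex lies in at least $cw_1^{J-1}n$ blocks whose other vertices are all in $W_1$. We also count the elements of $W_2$ among the vertices $[gR\omega]$, $R\in C_n$, for one $g\in\G_1$. Averaging this count over $\omega$ gives $\sigma(W_2)\geq w_2/4$.

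\item \emph{Balancing the measure.} Apply Proposition \ref{prop absorb} to $W=W_1\cup W_2$. Delete a separated Borel set of tokens of measure $m_0+J\sigma(W_2)\leq Cw_1$. Such a set exists when $w_1$ is small, because the tokens split into boundedly many separated Borel sets \cite[Proposition 4.6]{KST}. Let $\Omega$ be the union of $W$, $\Omega_1$ and the private vertices of the remaining tokens.

\item \emph{Covering the complement of $\Omega\cup\Sigma$.} The set $\Omega$ is $\eta$-sparse. By Proposition \ref{prop nibble}, a packing covers $V\setminus(\Omega\cup\Sigma)$ except for a $(w_2/4)$-sparse set $V_0$. In particular, $\sigma(V_0)\leq\sigma(W_2)$.

Apply Proposition \ref{prop sdr} with owners $V_0\cup W_2$. A candidate is the rest of a block through the owner whose other vertices lie in $W_1$. The lists have size $cw_1^{J-1}n$, and each vertex lies in at most $Cw_2n$ candidates, so the proposition applies when $w_2$ is small.

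Add to the packing the blocks chosen by $V_0$. They cover a part of $W$ of measure $(J-1)\sigma(V_0)\leq J\sigma(W_2)$. Then add the blocks chosen by a Borel subset of $W_2$, selected so that the covered part $W'$ of $W$ has measure exactly $J\sigma(W_2)$.

\item \emph{Covering the rest.} Add the packing from Proposition \ref{prop absorb} for this $W'$. It covers $\Omega_1$, the rest of $W$, and a separated set $\Pi'\subset\Sigma$ of measure $m_0+J\sigma(W_2)$. This equals the measure of the deleted tokens. By Proposition \ref{prop network}(b), the remaining tokens can be matched with $\Sigma\setminus\Pi'$. For each of them, add the blocks that cover its private vertices and its partner.
\end{enumerate}

Almost every vertex is now covered exactly once. Let $E\subset U$ be the resulting packing, and let the $g_i$ be the products $\lambda x$ with $\lambda\in\Lambda$ and $x\in X$.
\end{proof}

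\begin{remark}
The restriction $d\geq6$ enters through Section 5.1. There we need a subgroup with spectral gap that commutes with $C_n$, so that $\kappa$ stays fixed while $n\to\infty$. We have not tried to bound $N$, which is far larger than the volume bound $\epsilon^{1-d}$ in both Theorems \ref{thm smooth} and \ref{thm tile}.
\end{remark}

\section{Relationship with other constructions}
\label{section relation}

We end by comparing our results with the closest earlier work and by recording the sources of the methods.

\begin{enumerate}
\item Directional frames on spheres can be generated by rotating one polynomial window and applying a quadrature rule, see \cite{Schoppert} and its references. Those windows are well localized, but a polynomial cannot vanish outside a cap. The windows of Theorem \ref{thm smooth} are both congruent and compactly supported, which is what the uniform covering property in \cite{CL16,CL17} calls for.

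\item Spheres are easily divided into many congruent pieces, for example into lunes, but these have large diameter. Conley, Greb\'ik and Pikhurko \cite{CGP} studied which tuples of rotations admit measurable divisions. They proved that for a generic tuple, the only $L^2$ function whose copies sum to one is constant. Special relations among the isometries are thus necessary, and ours are the identities \eqref{eq switch}. These resemble the switching components of discrete tomography, and the order in which we use them resembles the layer stripping proofs of support theorems for Radon transforms.

\item Grabowski, M\'ath\'e and Pikhurko \cite{GMP} combined spectral gaps with the matching argument of \cite{EL,LN} to obtain measurable equidecompositions. An equidecomposition is a perfect matching in a graph. A tiling by one set is a perfect matching in a hypergraph with large edges, where that argument is not available. Our proof reduces the second problem to the first by means of the nibble \cite{Rodl} and the absorbing method \cite{RRS}, in the spirit of the construction of combinatorial designs \cite{Keevash}.
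\end{enumerate}

\end{document}
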